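# Generic Non-convergence of Muon with Weight Decay for Non-smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, He and Li proved that spectral descent with decoupled weight decay converges on non-smooth convex problems, provided each direction is selected by optimizing over all subgradients in a neighborhood. We show that no fixed momentum can replace this spatial smoothing. Fix a convex piecewise-linear loss, a truncation level and a momentum parameter. For almost every data set on which weight decay is active, Muon with weight decay can reach the constrained optimum only if the objective is differentiable there. Otherwise it keeps a positive optimality gap, from every feasible starting point and for every step-size schedule of bounded growth. Sharpness forces the second alternative. In Gaussian low-rank matrix recovery, the method fails almost surely, with an error floor independent of the dimension. For recovering a wide matrix with orthonormal rows and $d$ entries from $m$ noiseless measurements, we show that the floor has order $(d/m)^2$, up to one logarithm.

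## 1 Introduction

The Muon optimizer [12] orthogonalizes a momentum buffer before each step and is usually run with decoupled weight decay. The resulting method, MuonW, is a Frank–Wolfe iteration over a spectral-norm ball. For smooth losses, it is understood as a solver for the constrained problem [4, 17, 20].

Yang, He and Li [22] carried this picture to non-smooth convex losses. Their Theorems 4.3 and 4.4 give an $O(1/\sqrt T)$ rate under sharpness, and their Theorem 5.1 gives robust low-rank recovery from Gaussian measurements. Their algorithms, RSD-WD and RTSD-WD, have no momentum. Instead, each step solves a convex program over the subgradients of all nearby points. They describe this *spatial smoothing* as a stand-in for the averaging performed by momentum.

The natural improvement would be to drop the subproblem and restore the momentum. A step would then cost one subgradient and one (truncated) matrix sign.

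**Goal and Contributions.** We show that this improvement is impossible on typical instances.

- *Generic failure.* For almost every piecewise-linear problem with active weight decay, MuonW and its truncated variants can converge to the solution if and only if the objective is differentiable there (Theorem 4.1). Sharpness excludes the differentiable case. Under Gaussian noise, that case is exponentially unlikely (Proposition 4.2).
- *Failure in the recovery model of [22].* The rank-one method almost surely stays away from the target, even without noise. For fixed rank and a number of measurements proportional to the side length, the floor does not shrink as the dimension grows (Theorem 5.1).
- *Size of the floor.* For targets with orthonormal rows we prove polynomial lower and upper bounds. They match up to a logarithm for wide matrices (Theorem 5.2).

The main difficulty is that the momentum buffer takes infinitely many values, and may come arbitrarily close to an optimality certificate. We show that it cannot *stay* close. If it did, an algebraic set would contain a periodic orbit of the momentum recursion, and there are only countably many such orbits.

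| Result | Weight decay | Objectives | Momentum | Starting points |
|---|---|---|---|---|
| Nesterov [15] | yes (Frank–Wolfe) | one planar example | none | all non-optimal |
| Parshakova et al. [16] | no | one example per $\beta$ | any $\beta$ | special; a.e. if $\beta<1/2$ |
| Lai, Lin and Zhang [14] | no | one example per $\beta$ | any $\beta$ | almost all |
| Theorems 4.1 and 5.1 | yes | a.e. instance solved at a kink; Gaussian recovery | any $\beta$ | all feasible |

*Table 1: Non-convergence results. Here $\beta\in[0,1)$ is the momentum parameter.*

## 2 Related Work

**Muon without Smoothness.** Parshakova et al. [16] adapted an example of Karimireddy et al. [13] to show that Muon can fail on convex Lipschitz functions. Lai, Lin and Zhang [14] obtained failure from almost every starting point, for every fixed momentum and all history-dependent step sizes. They also showed that momentum tending to one restores convergence. Both counterexamples use a function of two diagonal entries, tuned to the momentum, and have no weight decay. Our step-size class is narrower than that of [14], but our objectives are generic.

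**Decoupled Weight Decay.** Weight decay prevents convergence to minimizers outside the norm ball; see [1]. We compare with the best point *inside* the ball. The closest precedent is Nesterov's example $\max(x_1,x_2)$ on a disc [15], where finitely many subgradients confine Frank–Wolfe to a polygon. Our argument reduces to that idea when there is no momentum. The remedy of using nearby subgradients is due to White [21] and Ravi et al. [19].

**Genericity.** Counting dimensions in subdifferential graphs follows Drusvyatskiy, Ioffe and Lewis [6]. Passing to the irreducible components of an orbit closure is a standard device in algebraic dynamics [2]. Counting sign patterns to limit accuracy is familiar from one-bit compressed sensing [10].

## 3 Preliminaries

### 3.1 Notations

Let $1\le s\le n_1\le n_2$, with $n_2\ge2$, and put $d=n_1n_2$. On $\mathbb R^{n_1\times n_2}$ we write $\|\cdot\|_2,\|\cdot\|_*,\|\cdot\|_F,\|\cdot\|_{(s)}$ for the spectral, nuclear, Frobenius and Ky Fan $s$-norms. The Euclidean norm of a vector is $|\cdot|$. A measurement operator is $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$, with adjoint $\mathcal A^*v=\sum_i v_iA_i$. It is *Gaussian* if all entries of the $A_i$ are independent $\mathcal N(0,1)$. Set
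$$\mathcal K=\{X:\|X\|_2\le1,\ \|X\|_*\le s\},\qquad F(B)=\operatorname*{argmin}_{S\in\mathcal K}\langle B,S\rangle .$$
The minimum value is $-\|B\|_{(s)}$. Almost every $B$ has $\sigma_s(B)>\sigma_{s+1}(B)$, where $\sigma_{n_1+1}=0$. In that case $F(B)$ is the single point $-U_sV_s^\top$ formed from the top $s$ singular pairs.

We use the following facts from [3].

- Projections of semialgebraic sets are semialgebraic.
- Semialgebraic maps do not increase dimension, and injective ones preserve it.
- The dimension of a semialgebraic set is at most that of its projection plus the largest fiber dimension.
- A real algebraic set has finitely many irreducible components.

### 3.2 This work: Weight Decay without Spatial Smoothing

After rescaling, the weight-decay parameter equals one. Given $\beta\in[0,1)$, $X_0\in\mathcal K$, $B_{-1}=0$ and steps $\gamma_t\in(0,1)$, we study
$$
\begin{aligned}
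&G_t\in\partial f(X_t), &&B_t=\beta B_{t-1}+(1-\beta)G_t,\\
&S_t\in F(B_t), &&X_{t+1}=(1-\gamma_t)X_t+\gamma_tS_t .
\end{aligned}\tag{1}
$$
For $s=n_1$ this includes MuonW, and for $s<n_1$ its truncated variant. For $\beta=0$ it is the Frank–Wolfe method [8, 11]. The set $\mathcal K$ is the feasible set of [22]. We write
$$w_t=1-\prod_{k<t}(1-\gamma_k).$$
Thus $w_t\ge\gamma_0$ for $t\ge1$, and $w_t\to1$ if $\sum\gamma_t=\infty$.

**Organization.** Section 4 proves the generic dichotomy, Section 5 treats matrix recovery, and Section 6 discusses limitations. The appendices prove the technical lemmas.

## 4 Main Results

Let $f^*=\min_{\mathcal K}f$. Minimizers are taken over $\mathcal K$ unless stated otherwise.

**Assumption 4.1 (Piecewise-linear loss).** We have $f(X)=h(\mathcal A(X)-b)$, where $h:\mathbb R^m\to\mathbb R$ is a maximum of finitely many affine functions. A fixed finite set $\mathcal V$ meets every $\partial h(z)$, and $G_t=\mathcal A^*v_t$ with $v_t\in\mathcal V\cap\partial h(\mathcal A(X_t)-b)$.

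This covers the least absolute deviation (LAD), hinge and quantile losses, with the subgradients returned by automatic differentiation.

**Assumption 4.2 (Active weight decay).** We have $f^*>\inf_{\mathbb R^{n_1\times n_2}}f$.

**Assumption 4.3 ($\Lambda$-regular steps).** For some $\Lambda\ge1$, we have $\gamma_{t+1}\le\Lambda\gamma_t(1-\gamma_{t+1})$ for all $t$.

The steps may depend on the whole instance. Eventually nonincreasing schedules and periodic schedules are regular. The schedule $\gamma_t=2/(t+3)$ of [22] is $3/2$-regular.

### 4.1 Confinement of the Iterates

The first two lemmas are proved in Appendix A.

**Lemma 4.1 (Averaging).** *Let $\ell$ be affine and nonnegative on $\mathcal K$, and call $k$ bad if $\ell(S_k)\ge c$. Suppose that $0$ is bad and that any $J+1$ consecutive indices contain a bad one. Under Assumption 4.3,*
$$\ell(X_t)\ge\frac{c\,w_t}{(J+1)\Lambda^{J}}\qquad\text{for all }t.$$

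**Lemma 4.2 (An algebraic obstruction).** *For each $Y\ne0$ there is a nonzero polynomial $p_Y$ such that $F(B)\cap F(Y)\ne\emptyset$ implies $p_Y(B)=0$. The polynomials can be chosen so that $\{(Y,B):Y\neq0,\ p_Y(B)=0\}$ is semialgebraic.*

The next lemma is what handles momentum.

**Lemma 4.3 (Periodic orbits).** *For $a$ in a finite set, let $\phi_a$ be an affine contraction of $\mathbb R^d$ and let $Z_a\subseteq\mathbb R^d$ be algebraic. Suppose that an infinite sequence $(a_k,B_k)$ satisfies $B_k\in Z_{a_k}$ and $B_{k+1}=\phi_{a_k}(B_k)$. Then some periodic sequence satisfies the same conditions.*

*Proof.* Let $W_a\subseteq Z_a$ be the real Zariski closure of $\{B_k:a_k=a\}$, and let $W=\bigcup_aW_a$. The set $\phi_a^{-1}(W)$ is algebraic and contains every $B_k$ with $a_k=a$. Hence $\phi_a(W_a)\subseteq W$.

Let $C$ be an irreducible component of $W$. It lies in some $W_a$, so it is covered by the algebraic sets $\phi_a^{-1}(C')$, where $C'$ ranges over the components. By irreducibility, $\phi_a(C)\subseteq C'$ for one $C'$.

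There are finitely many components, so iterating $C\mapsto C'$ produces a cycle. The composition of the maps along this cycle is a contraction of a nonempty closed set into itself. Its fixed point generates the required sequence. ∎

Let $\mathcal U$ be the set of *nonzero* vectors $(1-\beta)\sum_{j\ge0}\beta^jv_j$, where $(v_j)$ is a periodic sequence in $\mathcal V\setminus\{0\}$. This set is countable, contains $\mathcal V\setminus\{0\}$, and does not depend on $(\mathcal A,b)$.

**Proposition 4.1 (Confinement).** *Let $Y\ne0$ and $X^*\in F(Y)$, and suppose that*
$$p_Y(\mathcal A^*u)\ne0\qquad\text{for all }u\in\mathcal U.\tag{2}$$
*For every $\Lambda$ there is $\delta>0$ with the following property. If (1) is run with $\Lambda$-regular steps and $G_t=\mathcal A^*v_t$, for an arbitrary sequence $v_t\in\mathcal V\setminus\{0\}$, then $\langle Y,X_t-X^*\rangle\ge\delta w_t$ for all $t$.*

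*Proof.* The function $\ell(X)=\langle Y,X-X^*\rangle$ is nonnegative on $\mathcal K$ and vanishes there exactly on $F(Y)$. We verify the hypotheses of Lemma 4.1, with constants common to all runs.

By (2), the finitely many compact sets $F(\mathcal A^*v)$ with $v\in\mathcal V\setminus\{0\}$ miss $F(Y)$. One of them contains $S_0$. So $\ell(S_0)$ has a positive lower bound.

Suppose that for every $J$, some run has $J+1$ consecutive indices with $\ell(S_k)<1/J$. The buffers are uniformly bounded, $\mathcal V$ is finite, and $F$ has a closed graph. Shifting the windows to start at zero and taking a diagonal subsequence gives an infinite sequence with
$$B_{k+1}=\beta B_k+(1-\beta)\mathcal A^*v_{k+1},\qquad F(B_k)\cap F(Y)\ne\emptyset .$$
In particular $p_Y(B_k)=0$ for all $k$.

By Lemma 4.3, this recursion has a periodic solution inside $\{p_Y=0\}$. Its terms are $\mathcal A^*u_k$, where $u_k=(1-\beta)\sum_{j\ge0}\beta^jv_{k-j}$ for a periodic sequence $(v_k)$. Since $u_k-\beta u_{k-1}=(1-\beta)v_k\ne0$, some $u_k$ lies in $\mathcal U$. This contradicts (2). ∎

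### 4.2 The Generic Dichotomy

**Theorem 4.1 (Generic non-convergence).** *Fix $h,\mathcal V,s$ and $\beta\in[0,1)$, and adopt Assumption 4.1. For Lebesgue-almost every $(\mathcal A,b)$ satisfying Assumption 4.2, exactly one of the following holds.*

1. *The function $f$ is differentiable at a minimizer $X^*$. This minimizer is unique, and $X_t\to X^*$ whenever $X_0$ is close enough to $X^*$ and $\sum\gamma_t=\infty$.*
2. *The function $f$ is differentiable at no minimizer. For every $\Lambda$ there is $\delta>0$ such that every run of (1) with $\Lambda$-regular steps satisfies*
$$f(X_t)-f^*\ge\delta w_t\qquad\text{for all }t.$$

*If $f$ is sharp on $\mathcal K$, meaning $f-f^*\ge\mu\operatorname{dist}(\cdot,\operatorname{argmin}_{\mathcal K}f)$ on $\mathcal K$ for some $\mu>0$, then the second alternative holds.*

*Proof.* The certificate $Y$ now depends on the data, so (2) needs an argument. For each $u\in\mathcal U$ we discard two null sets.

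*First null set.* For almost every $\mathcal A$, the sets $F(\pm\mathcal A^*u)$ are single points $S^\pm$. For such $\mathcal A$ and almost every $b$, the function $h$ is differentiable at both points $\mathcal A(S^\pm)-b$. Discard all other data.

*Second null set.* Consider the semialgebraic set of tuples $(z,\pi,X,Y,\mathcal A)$ in which $\pi$ and $u$ are linearly independent and
$$\pi\in\partial h(z),\quad X\in F(Y),\quad Y\ne0,\quad\mathcal A^*\pi=Y,\quad p_Y(\mathcal A^*u)=0 .$$
Subdifferentials and normal cones are monotone. So $(z,\pi)\mapsto z+\pi$ is injective on the graph of $\partial h$, and $(X,Y)\mapsto X-Y$ is injective on $\{X\in F(Y)\}$. The first four coordinates therefore range over a set of dimension at most $m+d$.

Fix these coordinates. The linear map $\mathcal A\mapsto(\mathcal A^*\pi,\mathcal A^*u)$ is onto $\mathbb R^d\times\mathbb R^d$, and $p_Y\not\equiv0$. Hence the fiber has dimension at most $md-d-1$.

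The whole set thus has dimension at most $md+m-1$. Its image under the map to $(\mathcal A,\mathcal A(X)-z)$ is null. Discard this image.

Now take any remaining data satisfying Assumption 4.2. No point of $\mathcal K$ has a zero subgradient, so $v_t\ne0$ in every run.

*Alternative 1.* Suppose $f$ is differentiable at a minimizer $X^*$. Then $f$ is affine on a ball around $X^*$, with gradient $G=\mathcal A^*v$ for some $v\in\mathcal V\setminus\{0\}$. Every minimizer lies in $F(G)$, which is a single point. If $X_0$ lies in the ball, induction shows that $B_t$ is a positive multiple of $G$ and $S_t=X^*$. Hence $X_t-X^*=(1-w_t)(X_0-X^*)$.

In this case $f$ is not sharp. Choose a skew-symmetric $\Omega$ with $X^*\Omega\ne0$. The curve $X^*e^{\theta\Omega}$ lies in $\mathcal K$ and has nonzero velocity at $\theta=0$. Along it, $f$ is smooth near $\theta=0$ and minimal there, so $f-f^*=O(\theta^2)$.

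*Alternative 2.* Suppose $f$ is differentiable at no minimizer, and let $X^*$ be one. Optimality gives $\pi\in\partial h(\mathcal A(X^*)-b)$ such that $Y=\mathcal A^*\pi\neq0$ and $X^*\in F(Y)$.

If $\pi$ were a multiple of some $u\in\mathcal U$, then $X^*$ would equal $S^+$ or $S^-$, where $f$ is differentiable. So $\pi$ and $u$ are independent for every $u\in\mathcal U$. As the data avoid the second null sets, (2) holds. Convexity and Proposition 4.1 give
$$f(X_t)-f^*\ge\langle Y,X_t-X^*\rangle\ge\delta w_t.\qquad∎$$

**Remark 4.1 (Variants).** The obstruction is a half-space, so averaging the iterates does not help. If $\beta=0$, every index is bad and Assumption 4.3 is unnecessary.

The theorem also holds for Nesterov momentum, where $S_t\in F(\beta B_t+(1-\beta)G_t)$. Apply Lemma 4.3 with $Z_v=\{B:p_Y(\beta^2B+(1-\beta^2)\mathcal A^*v)=0\}$, and build $\mathcal U$ from the nonzero vectors $(1+\beta)u_k-\beta u_{k-1}$. These cannot all vanish along a nonzero periodic sequence.

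Even without sharpness, the first alternative is rare in noisy regression.

**Proposition 4.2 (Minimizers lie at kinks).** *Let $f(X)=\frac1m\|\mathcal A(X)-b\|_1$, where $\mathcal A$ is Gaussian and $b=\mathcal A(X^\natural)+\sigma e$. Here $X^\natural\in\mathcal K$ is fixed, $\sigma>0$, and $e$ is an independent standard Gaussian vector. The probability that $f$ is differentiable at some minimizer is at most*
$$e^{-sn_2/512}+e^{-s\sqrt{mn_2}/(11\sigma)}.$$

The proof is in Appendix A. The data have a density, so Theorem 4.1 applies. Outside an event of this probability, either weight decay is inactive or the method fails.

## 5 Robust Matrix Recovery

In this section $f(X)=\frac1m\|\mathcal A(X)-b\|_1$ with $\mathcal A$ Gaussian, and $X^*$ is a fixed target. The subgradients are $G_t=\frac1m\mathcal A^*\varepsilon_t$, where $\varepsilon_t\in\{\pm1\}^m$ is the sign of the residual. Either sign may be used at a zero residual.

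### 5.1 Low-Rank Targets

Theorem 5.1 of [22] takes $s=1$ and matches the radius of the ball to $\|X^*\|_*$. Without dense noise, and with enough measurements, it gives $X_t\to X^*$ for the smoothed method. We keep the same setting.

**Theorem 5.1 (No exact recovery).** *Let $s=1$, and let $X^*$ have rank $r$ with $\|X^*\|_*=1$. The following hold simultaneously for all $b$, all $X_0\in\mathcal K$ and all $\Lambda$-regular steps.*

1. *For any $m$ and any fixed $\beta$, almost surely there is $\delta>0$ with $\|X_t-X^*\|_F\ge\delta w_t$ for all $t$.*
2. *Let $n_2\ge4r^3$, $m\le C_0rn_2$ and $J=\binom r2+1$. With probability at least $1-2e^{-n_2}$, for all $\beta\in[0,1)$ and all $t$,*
$$\|X_t-X^*\|_F\ge c\,\Lambda^{-J}(1-\beta)^{4r}\,w_t,$$
*where $c>0$ depends only on $r$ and $C_0$.*

*Proof.* Let $X^*=U\Sigma V^\top$ be the compact SVD and put $Y=-UV^\top$. Then $X^*\in F(Y)$, and
$$\ell(X):=\langle Y,X-X^*\rangle=1-\langle UV^\top,X\rangle\le\sqrt r\,\|X-X^*\|_F .$$
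Each $\mathcal A^*u$ with $u\in\mathcal U$ has a density, so (2) holds almost surely. Proposition 4.1 gives the first statement.

For the second, let $C$ denote constants depending only on $r$ and $C_0$. Complete $V$ to an orthogonal matrix $[V,V_\perp]$, and define $N(B)=V_\perp^\top B^\top U\in\mathbb R^{(n_2-r)\times r}$.

*Step 1: A small value of $\ell$ makes $N$ nearly singular.* We claim that
$$\sigma_{\min}(N(B))\le4\|B\|_2\sqrt{\ell(S)}\qquad\text{for all }S\in F(B).\tag{3}$$
Since $\ell$ is affine, it suffices to treat an extreme point $S=-xy^\top$, where $x,y$ are unit vectors and $B^\top x=\|B\|_2\,y$. Let $x_\perp,y_\perp$ be their components orthogonal to $U,V$. Then
$$\ell(S)\ge1-|U^\top x||V^\top y|\ge\tfrac12(|x_\perp|^2+|y_\perp|^2).$$
It follows that $|U^\top x|\ge1-\ell(S)$, and that
$$|N(B)U^\top x|=|V_\perp^\top B^\top(x-x_\perp)|\le\|B\|_2(|y_\perp|+|x_\perp|)\le2\|B\|_2\sqrt{\ell(S)} .$$
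This proves (3) when $\ell(S)\le1/2$. Otherwise (3) follows from $\|N(B)\|_2\le\|B\|_2$.

*Step 2: Reduction to $r\times r$ matrices.* Work on the event of Lemma B.1, and fix a window $t,\dots,t+J$. Each buffer equals $\mathcal A^*u$ with $|u|\le m^{-1/2}$, so $\|B_k\|_2\le C\sqrt{n_2/m}$. The lemma also provides a matrix $\Psi$ with $\|\Psi\|_2\le C\sqrt{m/n_2}$ and $\Psi N(G_{t+j})=\xi_jI_r$ for $1\le j\le J$, where $\xi_j=\pm1$. The matrices $M_j=\Psi N(B_{t+j})$ satisfy
$$M_j=\beta M_{j-1}+(1-\beta)\xi_jI_r,\qquad\|M_j\|_2\le C.$$
By (3),
$$|\det M_j|\le\|M_j\|_2^{r-1}\sigma_{\min}(M_j)\le C\sqrt{\ell(S_{t+j})}.\tag{4}$$

*Step 3: The eigenvalues cannot take turns being small.* Label the complex eigenvalues of $M_j$ so that $z_{j,i}=\beta z_{j-1,i}+(1-\beta)\xi_j$. Let $\tau=(1-\beta)^2/4$. Suppose that for each $0\le j\le J$ there is an index $i_j$ with $|z_{j,i_j}|\le\tau$. Then for $1\le j\le J$,
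$$D_j:=|z_{j,i_{j-1}}-z_{j,i_j}|\in[1-\beta-2\tau,\ 1-\beta+2\tau].$$
In particular $i_{j-1}\ne i_j$. Since $J>\binom r2$, the same unordered pair $\{i_{j-1},i_j\}$ occurs at two times $j<j'$. Differences of eigenvalues are multiplied by $\beta$ at each step, so $D_{j'}\le\beta D_j$. This gives $(1-\beta)^2\le2\tau(1+\beta)<4\tau$, a contradiction.

Hence some $j$ has $|\det M_j|\ge\tau^r$, and (4) gives $\ell(S_{t+j})\ge(1-\beta)^{4r}/C$.

Finally, $S_0\in F(G_0)$. Choosing $\Psi$ with $\Psi N(G_0)=\pm I_r$ and applying (3) gives $\ell(S_0)\ge1/C$. Lemma 4.1 completes the proof. ∎

### 5.2 The Size of the Error Floor

We now consider untruncated MuonW with a target at an extreme point of its ball. Let
$$d'=d-\tfrac12n_1(n_1+1)\ge d/4$$
be the dimension of the manifold of matrices with orthonormal rows.

**Theorem 5.2 (Two-sided bounds).** *There are absolute constants $c,C>0$ with the following property. Let $s=n_1$, $X^*X^{*\top}=I$, $b=\mathcal A(X^*)$ and $m\ge Cd$. With probability at least $1-3e^{-d}$, the following hold for all $\beta\in[0,1)$ and all $X_0\in\mathcal K\setminus\{X^*\}$.*

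1. *For $\Lambda$-regular steps and all $t$,*
$$\frac{\|X_t-X^*\|_F}{\|X^*\|_F}\ge\frac{c(1-\beta)^2}{\Lambda}\Big(\frac dm\Big)^{2d/d'}w_t .$$
2. *If $\gamma_t\to0$ and $\sum\gamma_t=\infty$, then*
$$\limsup_{t\to\infty}\frac{\|X_t-X^*\|_F}{\|X^*\|_F}\le C\Big(\frac dm\Big)^2\log\frac md .$$

*Proof.* Define an affine function and a seminorm by
$$\ell(X)=1-\frac{\langle X,X^*\rangle}{n_1},\qquad\nu(B)=\min_{P=P^\top}\|B+PX^*\|_* .$$
For $X\in\mathcal K$ we have $\|X\|_F^2\le n_1$, so
$$0\le\sqrt{n_1}\,\ell(X)\le\|X-X^*\|_F\le\sqrt{2n_1\ell(X)}.\tag{5}$$
Work on the event of Lemma B.2, with the numbers $\theta$ and $\zeta$ defined there. All subgradients and buffers have Frobenius norm at most $1$. Subgradients at points other than $X^*$ have norm at least $1/2$.

*Lower bound.* Let $S\in F(B)$ and $P=(BB^\top)^{1/2}$. Every singular pair $(x,y)$ of $B$ with nonzero singular value has $S^\top x=-y$. Therefore $B=-PS$, and
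$$\nu(B)\le\|P(X^*-S)\|_*\le\|B\|_F\|S-X^*\|_F .$$
If $X_t\ne X^*$, Lemma B.2(iii) and (5) give
$$\tfrac12(1-\beta)\theta\sqrt{n_1}\le\nu(B_t-\beta B_{t-1})\le\sqrt{2n_1}\Big(\sqrt{\ell(S_t)}+\sqrt{\ell(S_{t-1})}\Big),$$
where the last term is absent for $t=0$. In particular $\ell(S_0)>0$. Since $S_0$ has positive weight in every later iterate, $X_t\ne X^*$ for all $t$. Lemma 4.1 now applies with $J=1$ and threshold $(1-\beta)^2\theta^2/32$. Together with (5), it gives the first statement.

*Upper bound.* Put $\rho=8\zeta^2\sqrt{n_1}$. Each $X\ne X^*$ lies on at most $d-1$ of the hyperplanes $\langle A_i,X-X^*\rangle=0$. By compactness, there is $\tau>0$ such that the $\tau$-ball around any $X\in\mathcal K$ with $f(X)\ge\rho$ meets at most $d-1$ of them. By Lemma B.2(ii), subgradients selected in such a ball differ by at most $\zeta$.

Choose $L\ge1$ with $2\beta^L\le\zeta$. For large $t$, the points $X_{t-L},\dots,X_{t+1}$ lie within $\tau$ of $X_t$. If also $f(X_t)\ge\rho$, then $\|B_t-G_{t+1}\|_F\le2\zeta$. Since $\langle B_t,S_t-X^*\rangle\le0$, this gives
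$$\langle G_{t+1},S_t-X^*\rangle\le2\zeta\sqrt{2n_1\ell(S_t)}.$$
We also have $\langle G_{t+1},X_{t+1}-X^*\rangle=f(X_{t+1})$ and $X_{t+1}-X_t\to0$. By convexity,
$$f(X_{t+1})-f(X_t)\le\gamma_t\langle G_{t+1},S_t-X_t\rangle\le\gamma_t\Big(2\zeta\sqrt{2n_1\ell(S_t)}-f(X_t)+o(1)\Big).$$

Let $E_t=f(X_t)-\frac14\sqrt{n_1}\,\ell(X_t)$. By (5) and Lemma B.2(i), we have $\frac14\|X_t-X^*\|_F\le E_t\le f(X_t)$. Use the identity $\ell(X_{t+1})-\ell(X_t)=\gamma_t(\ell(S_t)-\ell(X_t))$, and the inequality $2\sqrt2\,\zeta x-x^2/4\le8\zeta^2$ with $x=\sqrt{\ell(S_t)}$. For large $t$ with $E_t\ge\rho$, they give
$$E_{t+1}-E_t\le\gamma_t\big(\rho-E_t+o(1)\big).$$
Since $\sum\gamma_t=\infty$ and $E_{t+1}-E_t\to0$, we conclude that $\limsup E_t\le\rho$. The limiting relative error is therefore at most $32\zeta^2$. ∎

**Remark 5.1 (Tightness).** We have $0\le2d/d'-2\le8n_1/n_2$. Suppose that $n_1\log(m/d)\lesssim n_2$ and that $\beta,\Lambda$ are fixed. Then the floor has order $(d/m)^2$, up to the logarithm. On these instances $f$ is $1$-Lipschitz and $\frac12$-sharp, so RSD-WD converges to $X^*$ by Theorem 4.3 of [22].

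## 6 Discussion

The weight-decay guarantees of [22] do not extend to MuonW with fixed momentum. The extension fails on almost every sharp piecewise-linear instance with active weight decay, and almost surely in their recovery model. Spatial smoothing escapes the obstruction because it combines subgradients with continuously varying, data-dependent weights.

The results have several limits. They concern exact (truncated) matrix signs, fixed momentum and, when $\beta>0$, regular steps. The gap $\delta$ in Theorem 4.1 is not explicit, and the constant in Theorem 5.1 is not optimized. For large square matrices, Theorem 5.2 places the exponent of the floor only between $2$ and about $4$.

## References

1. A. Apte. Scale weight decay and train better. arXiv:2607.23777, 2026.
2. J. Bell, D. Ghioca, T. Tucker. *The Dynamical Mordell–Lang Conjecture*. AMS, 2016.
3. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
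4. L. Chen, J. Li, Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.
5. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
6. D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.
7. T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 1977.
8. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Nav. Res. Logist. Q.* 3, 1956.
9. B. Grünbaum. *Convex Polytopes*, 2nd ed. Springer, 2003.
10. L. Jacques, J. Laska, P. Boufounos, R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory* 59, 2013.
11. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
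12. K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.
13. S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
14. L. Lai, T. Lin, J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.
15. Yu. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. *Math. Program.* 171, 2018.
16. T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
17. T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.
18. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.
19. S. Ravi, M. Collins, V. Singh. A deterministic nonsmooth Frank–Wolfe algorithm with coreset guarantees. *INFORMS J. Optim.* 1, 2019.
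20. M.-E. Sfyraki, J.-K. Wang. Lions and Muons: optimization via stochastic Frank–Wolfe. arXiv:2506.04192, 2025.
21. D. J. White. Extension of the Frank–Wolfe algorithm to concave nondifferentiable objective functions. *J. Optim. Theory Appl.* 78, 1993.
22. Y. Yang, Y. He, S. Li. Convergence of spectral descent for non-smooth optimization. arXiv:2605.26977, 2026.

## Appendix A: Proofs for Section 4

In both appendices, $\Gamma$ is a standard Gaussian $n_1\times n_2$ matrix. We use $\mathbb E\|\Gamma\|_2\le2\sqrt{n_2}$, and the one-sided tail bound $e^{-x^2/(2L^2)}$ for deviations of an $L$-Lipschitz function of a standard Gaussian vector from its mean [5]. A standard Gaussian vector in $\mathbb R^k$ has mean length at least $\sqrt{k/2}$.

### A.1 Proof of Lemma 4.1

Write $X_t=(1-w_t)X_0+\sum_{k<t}\omega_kS_k$, where $\omega_k=\gamma_k\prod_{k<j<t}(1-\gamma_j)$. These weights sum to $w_t$, and Assumption 4.3 says that $\omega_{k+1}\le\Lambda\omega_k$.

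Assign each $k<t$ to the last bad index $j\le k$. Then $k-j\le J$, so $\omega_k\le\Lambda^J\omega_j$. At most $J+1$ indices are assigned to each $j$. The bad indices therefore have total weight at least $w_t/((J+1)\Lambda^J)$. Since $\ell$ is affine and nonnegative, the claim follows. ∎

### A.2 Proof of Lemma 4.2

We first show that $Z_Y=\{B:F(B)\cap F(Y)\ne\emptyset\}$ has empty interior. Otherwise it has an interior point $B$ for which $F(B)$ is a single point $S$. For $O\in SO(n_2)$ we have $F(BO)=\{SO\}$. Thus $\langle Y,SO\rangle=-\|Y\|_{(s)}$ for all $O$ near the identity. By analyticity, this holds on the whole connected group $SO(n_2)$. The Haar mean of $O$ is zero because $n_2\ge2$. Averaging gives $Y=0$, a contradiction.

The set $\{(Y,B):B\in Z_Y\}$ is semialgebraic. Membership is therefore determined by the signs of finitely many polynomials $q_j(Y,B)$. Let $p_Y$ be the product of those $q_j(Y,\cdot)$ that are not identically zero, with the empty product equal to $1$.

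If $p_Y(B)\ne0$, all these signs are constant near $B$. Since $Z_Y$ has empty interior, $B\notin Z_Y$. The list of factors is constant on each piece of a finite semialgebraic partition of the $Y$-space, which proves the last claim. ∎

### A.3 Proof of Proposition 4.2

Almost surely, $F(\mathcal A^*\varepsilon)$ is a single point $S_\varepsilon$ for each $\varepsilon\in\{\pm1\}^m$. If $f$ is differentiable at a minimizer, no residual vanishes there. That minimizer is then $S_\varepsilon$, where $\varepsilon$ is its own residual sign vector.

The normal distribution function $\Phi$ is log-concave, so $\Phi(x)\le\frac12e^{\alpha x}$ with $\alpha=\sqrt{2/\pi}$. Given $\mathcal A$, the probability that $S_\varepsilon$ has sign vector $\varepsilon$ is
$$\prod_i\Phi\Big(\frac{\varepsilon_i\langle A_i,S_\varepsilon-X^\natural\rangle}\sigma\Big)\le2^{-m}e^{-\alpha\psi(\mathcal A^*\varepsilon)/\sigma},\qquad\psi(B):=\|B\|_{(s)}+\langle B,X^\natural\rangle\ge0 .$$
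Summing over $\varepsilon$ and averaging over $\mathcal A$ bounds the required probability by $\mathbb E\,e^{-\alpha\sqrt m\,\psi(\Gamma)/\sigma}$.

From $\|\Gamma\|_F^2\le\|\Gamma\|_*\|\Gamma\|_2$ and Cauchy–Schwarz,
$$\mathbb E\psi(\Gamma)\ge\frac s{n_1}\mathbb E\|\Gamma\|_*\ge\frac s{n_1}\cdot\frac{(\mathbb E\|\Gamma\|_F)^2}{\mathbb E\|\Gamma\|_2}\ge\frac{s\sqrt{n_2}}4 .$$
The function $\psi$ is $2\sqrt s$-Lipschitz. Hence $\psi(\Gamma)\ge s\sqrt{n_2}/8$, except with probability $e^{-sn_2/512}$. Since $\alpha/8>1/11$, the bound follows. ∎

## Appendix B: Auxiliary Lemmas for Section 5

**Lemma B.1.** *In the setting of Theorem 5.1(2), there is $C=C(r,C_0)$ such that the following hold with probability at least $1-2e^{-n_2}$.*

*(i) For all $u\in\mathbb R^m$, $\|\mathcal A^*u\|_2\le C\sqrt{n_2}\,|u|$.*

*(ii) For any $\varepsilon_1,\dots,\varepsilon_J\in\{\pm1\}^m$, there are signs $\xi_j$ and a matrix $\Psi$ with $\|\Psi\|_2\le C\sqrt{m/n_2}$ and $\Psi N(\frac1m\mathcal A^*\varepsilon_j)=\xi_jI_r$ for all $j$.*

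*Proof.* Write $n=n_2$.

(i) For unit vectors $u,x,y$, the variable $x^\top(\mathcal A^*u)y$ is standard normal. Its supremum is at most four times its largest absolute value on $\frac14$-nets of the three spheres. The nets give at most $9^{m+2n}$ triples. A union bound proves (i) with failure probability at most $e^{-n}$.

(ii) For $W\in\mathbb R^{m\times r}$ with rows $W_i^\top$, put $\mathcal G(W)=\sum_iN(A_i)W_i$. Then $\mathcal G$ is a standard Gaussian $(n-r)\times mr$ matrix, and $\mathcal G(uy^\top)=N(\mathcal A^*u)y$.

Fix the $\varepsilon_j$. Let $E$ be the span of the matrices $\varepsilon_jy^\top$ with $y\in\mathbb R^r$, and let $k=\dim E\le Jr$. In an orthonormal basis of $E$, the restriction $\mathcal G|_E$ is standard Gaussian. Its least singular value is at least $k^{-1/2}$ times the least distance from a column to the span of the others.

Each squared distance has law $\chi^2_q$, where $q=n-r-k+1\ge n/2$ because $n\ge4r^3$. For small $x>0$, Chernoff's bound gives $\mathbb P(\chi_q^2\le x^2q)\le(\sqrt e\,x)^q$. Hence
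$$\sigma_{\min}(\mathcal G|_E)\ge x\sqrt{n/(2Jr)}$$
for all choices of the $\varepsilon_j$, except with probability $2^{mJ}Jr(\sqrt e\,x)^{n/2}$. This is at most $e^{-n}$ for a suitable $x=x(r,C_0)$.

By pigeonhole, there is a set $I$ of at least $m2^{-J}$ coordinates on which each $\varepsilon_j$ equals a constant $\xi_j$. The vector $a=\mathbf 1_I/|I|$ satisfies $\langle a,\varepsilon_j\rangle=\xi_j$ and $|a|\le2^{J/2}/\sqrt m$. Using the pseudoinverse, define
$$\Psi z=m\,\big((\mathcal G|_E)^\dagger z\big)^\top a .$$
Then $\Psi N(\frac1m\mathcal A^*\varepsilon_j)y=(\varepsilon_jy^\top)^\top a=\xi_jy$ for all $y$, and $\|\Psi\|_2\le C\sqrt{m/n}$. ∎

**Lemma B.2.** *In the setting of Theorem 5.2, let $\theta=c(d/m)^{d/d'}$ and $\zeta=C\frac dm\sqrt{\log(m/d)}$, for suitable absolute constants. With probability at least $1-3e^{-d}$, the following hold.*

*(i) Any $d$ of the $A_i$ are linearly independent, and $\frac12\|H\|_F\le\frac1m\|\mathcal A(H)\|_1\le\|H\|_F$ for all $H$.*

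*(ii) For every index set $I$ with $|I|\le d$ and all signs, $\|\frac2m\sum_{i\in I}\pm A_i\|_F\le\zeta$.*

*(iii) If $\varepsilon\in\{\pm1\}^m$ and $H\ne0$ satisfy $\varepsilon_i\langle A_i,H\rangle\ge0$ for all $i$, then $\nu(\mathcal A^*\varepsilon)\ge\theta\sqrt{n_1}\,\|\mathcal A^*\varepsilon\|_F$.*

*Proof.* We show that each part fails with probability at most $e^{-d}$.

(i) Independence holds almost surely. The inequality is the classical Gaussian embedding of $\ell_2^d$ into $\ell_1^m$ for $m\ge Cd$ [7]. It follows from concentration around the mean $\sqrt{2/\pi}\,\|H\|_F$ and a net of the sphere.

(ii) A fixed signed sum of at most $d$ of the $A_i$ has norm at most $\sqrt d(\sqrt d+x)$, except with probability $e^{-x^2/2}$. There are at most $(2em/d)^d$ such sums. Take $x=C\sqrt{d\log(m/d)}$.

(iii) Let $T$ be the orthogonal complement of $\{PX^*:P=P^\top\}$, so that $\dim T=d'$. Let $D$ be the projection of the nuclear unit ball onto $T$. Then $\nu(B)\le a$ exactly when the projection of $B$ lies in $aD$.

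Let $g$ be the projection of $\Gamma$. Urysohn's inequality [18] states that
$$\Big(\frac{\operatorname{vol}D}{\operatorname{vol}(\text{unit ball of }T)}\Big)^{1/d'}\le\frac{\mathbb E\sup_{x\in D}\langle g,x\rangle}{\mathbb E\|g\|_F}.$$
The numerator on the right is $\mathbb E\|g\|_2$, which is at most $\mathbb E\|\Gamma\|_2$ by Jensen's inequality. Thus $(\operatorname{vol}D)^{1/d'}\le C\sqrt{n_2}/d'$.

The direction $\Theta=\Gamma/\|\Gamma\|_F$ is uniform on the sphere and independent of $\|\Gamma\|_F$. Also $\|\Gamma\|_F\le\sqrt{2d}$ with probability at least $1/2$. Since the density of $g$ is at most one and $d\le4d'$,
$$\mathbb P\big(\nu(\Theta)\le\theta\sqrt{n_1}\big)\le2\,\mathbb P\big(g\in\theta\sqrt{2dn_1}\,D\big)\le2(C\theta)^{d'}.$$

Almost surely, the $A_i$ orthogonal to any given $H\ne0$ are linearly independent. A small perturbation of $H$ therefore makes all the inequalities in (iii) strict. So $\varepsilon$ labels a region of the arrangement of the hyperplanes $A_i^\perp$. There are at most $\sum_{j\le d}\binom mj\le(em/d)^d$ regions [9].

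For fixed $\varepsilon$, the event that it labels a region is invariant under a common rotation of all the $A_i$ in $\mathbb R^d$. Conditionally on this event, the direction of $\mathcal A^*\varepsilon$ is therefore uniform. Summing over $\varepsilon$, part (iii) fails with probability at most
$$2(em/d)^d(C\theta)^{d'}=2e^d(Cc)^{d'}.$$
Since $d'\ge d/4$, this is at most $e^{-d}$ when $c$ is small enough. ∎
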